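# A barrier-free approach to Risk Parity for homogeneous risk measures

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard way to show that a Risk Parity portfolio exists and is unique is to minimize the risk plus a logarithmic barrier. Cesarone, Scozzari and Tardella used this method for general risk measures. Here we give a proof of their theorem that takes one paragraph for each part and needs no barrier, growth estimate or multiplier. The risk measure is assumed to be continuous on the nonnegative orthant, differentiable in its interior, and positively homogeneous of positive degree. If it is positive, we obtain a Risk Parity portfolio by maximizing a continuous ratio over the simplex. If it is convex, a single inequality shows that at most one Risk Parity portfolio has positive risk. The published uniqueness statement places no restriction on the risk. We show that it can fail for portfolios of zero risk and that, under the original hypotheses, this is the only possible failure.

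**Keywords** Risk Parity · Risk budgeting · Homogeneous functions · Convex risk measures

## 1 Introduction

Risk diversification strategies choose the weights of a portfolio by prescribing how its risk is to be shared among the securities. In the Risk Parity (RP) model, formalized for volatility by Maillard et al. [9], all shares must be equal. The weights are thus defined by a nonlinear system, and one has to know whether that system has a solution and whether it has only one. For volatility these questions were treated in [9, 12]. For general risk measures, Cesarone et al. [2, Theorem 2] state that a continuously differentiable $\rho:\mathbb R^n_+\to\mathbb R$ has

- (a) at least one RP portfolio, if it is positive and positively homogeneous of degree $\tau>0$;
- (b) at most one RP portfolio, if it is convex.

Homogeneity is implicit in (b), since it enters their definition of risk contribution.

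The proof in [2] studies the barrier function $\rho(x)-\alpha\sum_i\ln x_i$, with $\alpha>0$, on the open orthant. Two propositions and a corollary relate its minimizers to RP portfolios. An estimate at infinity and an estimate near the boundary then show that a minimizer exists, and strict convexity gives uniqueness. The same two estimates appear in the proof of Cetingoz et al. [3] for general risk budgets, and in the recent treatment of the quadratic case by Zhao [13]. The barrier is also used in [1, 11].

Other routes have been proposed. Freitas Paulo da Costa et al. [5] minimize a coherent risk measure under a logarithmic constraint. Their uniqueness argument is short, but it relies on a Lagrange multiplier correspondence between minimizers and portfolios, and the existence of a minimizer is assumed. Fassino and Uberti [4] use a fixed point theorem, under conditions on an auxiliary step function.

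In this paper we start from the observation that every portfolio with positive weights has equal contributions with respect to a power $G$ of the geometric mean. It is therefore enough to find a point where a multiple of $\rho$ touches $G$, and the compactness of the simplex provides one. For uniqueness we compare two solutions directly, without showing that either of them solves an optimization problem. The only tools are the Weierstrass theorem, the vanishing of the gradient at an interior minimum, and the tangent inequality for convex functions.

Both ideas have precedents outside portfolio selection. The function $-n\ln(G/\rho)$ is Karmarkar's potential [7] when $\rho$ is linear. Marshall and Olkin [10] solved the quadratic case, as a matrix scaling problem, by minimizing a quadratic form with a product of the variables held fixed. The work closest to our existence proof is that of Kalantari [6], who obtains scalings of homogeneous functions by relating the stationary points of such a potential to those of the barrier. The sign argument in our uniqueness proof is familiar from the central path of monotone complementarity problems (see, e.g., [8]). These attributions are from memory, and we claim neither device as new. Our contribution is to apply them directly to the RP system, so that the barrier and all the intermediate results can be dropped.

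The remainder is arranged as follows. Section 2 contains the whole proof. In Sect. 3 we show that (b) is false as printed and give its correct scope. Section 4 adapts the argument to risk budgets and nondifferentiable risk measures.

## 2 Risk Parity for homogeneous risk measures

Let $\mathbb R^n_+$ and $\mathbb R^n_{++}$ be the closed and the open positive orthant, and let $\Delta=\{x\in\mathbb R^n_+:\sum_i x_i=1\}$ be the set of portfolios. A risk measure $\rho:\mathbb R^n_+\to\mathbb R$ is

- *positive* if $\rho(x)>0$ for all $x\ne0$;
- *positively homogeneous of degree $\tau$* if $\rho(\lambda x)=\lambda^\tau\rho(x)$ for all $x\in\mathbb R^n_+$ and $\lambda\ge 0$.

At a point where such a homogeneous $\rho$ is differentiable (one-sidedly, on the boundary), the total risk contribution of security $i$ is

$$TRC_i(x)=\frac1\tau\,x_i\,\partial_i\rho(x).$$

Differentiating $\rho(\lambda x)=\lambda^\tau\rho(x)$ with respect to $\lambda$, and then with respect to $x_i$, gives

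$$\sum_{i=1}^n TRC_i(x)=\rho(x),\qquad TRC_i(\lambda x)=\lambda^\tau\,TRC_i(x)\quad(\lambda>0).\tag{1}$$

An *RP portfolio* is a point $x\in\Delta$ such that, for some $\alpha\in\mathbb R$,

$$TRC_i(x)=\alpha,\qquad i=1,\dots,n.\tag{2}$$

By (1), its risk is $\rho(x)=n\alpha$. If this risk is nonzero, then (2) forces $x\in\mathbb R^n_{++}$.

**Theorem 1** *Let $\rho$ be continuous on $\mathbb R^n_+$, differentiable on $\mathbb R^n_{++}$, and positively homogeneous of degree $\tau>0$.*

*(a) If $\rho$ is positive, then an RP portfolio exists.*

*(b) If $\rho$ is convex, then at most one RP portfolio has positive risk.*

**Proof** (a) Put $G(x)=(x_1\cdots x_n)^{\tau/n}$. The continuous function $G/\rho$ attains its maximum $c$ over $\Delta$ at some point $x$. Clearly $c>0$, so $x\in\mathbb R^n_{++}$. Since $G$ and $\rho$ are homogeneous of the same degree, $c\rho-G\ge0$ on the whole orthant, with equality at $x$. Hence the gradient of $c\rho-G$ vanishes at $x$, and

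$$c\,x_i\,\partial_i\rho(x)=x_i\,\partial_iG(x)=\frac{\tau}{n}\,G(x).$$

The last term does not depend on $i$, so $x$ is an RP portfolio.

(b) Let $x$ and $y$ be RP portfolios with contributions $\alpha>0$ and $\beta>0$, and put $z=(\alpha/\beta)^{1/\tau}y$. By (1), both $x$ and $z$ satisfy (2) with the same $\alpha$, that is, $\partial_i\rho(x)=\tau\alpha/x_i$ and $\partial_i\rho(z)=\tau\alpha/z_i$. Adding the tangent inequality $\rho(z)\ge\rho(x)+\nabla\rho(x)^T(z-x)$ to the one with $x$ and $z$ exchanged, we get

$$0\le\big(\nabla\rho(x)-\nabla\rho(z)\big)^T(x-z)=-\tau\alpha\sum_{i=1}^n\frac{(x_i-z_i)^2}{x_iz_i}.\tag{3}$$

Thus $x=z$ is a multiple of $y$. As both $x$ and $y$ lie in $\Delta$, they are equal. $\square$

**Remark 1** No derivative on the boundary of the orthant is needed. The theorem therefore applies directly to a positive volatility $\sqrt{x^T\Sigma x}$, which for $n\geq 2$ is in general not differentiable at the origin.

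When $\rho$ is positive, every portfolio has positive risk, and we recover [2, Corollary 2].

**Corollary 1** *Under the assumptions of Theorem 1, a positive convex risk measure has exactly one RP portfolio.*

## 3 The scope of the uniqueness statement

Theorem 1(b) concerns portfolios of positive risk. This is also the case covered by the proof in [2], where the barrier parameter is positive, although the statement there does not say so. This section explains the difference and is not needed for the proof above.

### 3.1 Portfolios with nonpositive risk

For $n=3$, let $\rho(x)=(x_1-x_2)^2$. This is the variance in a market with two perfectly negatively correlated securities of unit variance and one riskless security. It is smooth, convex and homogeneous of degree 2. Its gradient vanishes at $(t,t,1-2t)$ for every $t\in[0,1/2]$, so all these points are RP portfolios, with zero risk. Hence [2, Theorem 2(b)] does not hold as printed.

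We now show that it does hold unless all RP portfolios have zero risk.

**Proposition 1** *Let $\rho$ be convex, positively homogeneous of degree $\tau>0$, and continuously differentiable on all of $\mathbb R^n_+$. If $\rho$ has an RP portfolio with nonzero risk, then it has no other RP portfolio.*

**Proof** Let $x$ satisfy (2) with $\alpha\neq0$, and suppose first that $\alpha>0$. For $y\in\Delta$ and $\lambda>0$, the tangent inequality at $x$ reads

$$\lambda^\tau\rho(y)=\rho(\lambda y)\ge\rho(x)+\tau\alpha\sum_{i=1}^n\Big(\frac{\lambda y_i}{x_i}-1\Big).$$

The right-hand side is positive for large $\lambda$. So every portfolio has positive risk, and Theorem 1(b) applies.

Suppose now that $\alpha<0$, so that $\rho(x)<0$. The function $\lambda\mapsto\rho(\lambda x)=\lambda^\tau\rho(x)$ is convex, which gives $\tau\le1$. It has a finite derivative at $0$, which gives $\tau\ge1$. Therefore $\tau=1$, and for every $y\in\mathbb R^n_+$

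$$\rho(y)=\lim_{\lambda\to0^+}\frac{\rho(\lambda y)}{\lambda}=\nabla\rho(0)^Ty.$$

Thus $\rho$ is linear, and (2) shows that its coefficients are $\alpha/x_i$. An RP portfolio $y$ with contribution $\beta$ then satisfies $\alpha y_i/x_i=\beta$ for all $i$. It is a multiple of $x$, and so equals $x$. $\square$

### 3.2 Risk measures that are not homogeneous

One might instead read (b) without homogeneity, asking only that the products $x_i\partial_i\rho(x)$ be equal. Uniqueness in $\Delta$ then fails even for positive risk measures. Indeed,

$$\rho(x)=3(6x_1+4x_2-5)^2+24x_1+14x_2$$

is positive and convex. Its gradient is $(6,2)$ at $(1/4,3/4)$ and $(12,6)$ at $(1/3,2/3)$. Both products equal $3/2$ at the first point, and both equal $4$ at the second.

What the barrier argument yields in this generality is uniqueness for a *prescribed* positive value of the products. This also follows from (3), which uses only convexity and the fact that the products take one and the same positive value at $x$ and at $z$.

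## 4 Risk budgets and nondifferentiable risk measures

We finally replace equal shares with prescribed ones, and gradients with subgradients. Recall that $s$ is a subgradient of $\rho$ at $x$ if $\rho(w)\ge\rho(x)+s^T(w-x)$ for all $w\in\mathbb R^n_+$. The next result covers the settings of [1, 3], where existence and uniqueness were obtained with the barrier.

**Proposition 2** *Let $\rho$ be continuous, positive, convex, and positively homogeneous of degree $\tau>0$, and let $b\in\Delta\cap\mathbb R^n_{++}$. Then there is exactly one $x\in\Delta$ at which $\rho$ has a subgradient $s$ with*

$$x_is_i=\tau\,b_i\,\rho(x),\qquad i=1,\dots,n.\tag{4}$$

**Proof** Put $G(x)=\prod_i x_i^{\tau b_i}$. As in Theorem 1(a), there are $c>0$ and $x\in\Delta\cap\mathbb R^n_{++}$ such that $c\rho\ge G$ on $\mathbb R^n_+$, with equality at $x$. For $w\in\mathbb R^n_+$ and $0<t\le1$, convexity gives

$$\rho(w)-\rho(x)\ge\frac{\rho(x+t(w-x))-\rho(x)}{t}\ge\frac{G(x+t(w-x))-G(x)}{ct}.$$

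Letting $t\to0^+$, we see that $s=\nabla G(x)/c$ is a subgradient of $\rho$ at $x$. It satisfies (4), because $x_i\partial_iG(x)=\tau b_iG(x)$ and $G(x)=c\rho(x)$.

Suppose that $y\in\Delta$ also satisfies (4), with subgradient $r$. Then $y\in\mathbb R^n_{++}$. Choose $\lambda>0$ so that $z=\lambda y$ has $\rho(z)=\rho(x)$. Multiplying the subgradient inequality at $y$ by $\lambda^\tau$ shows that $r'=\lambda^{\tau-1}r$ is a subgradient at $z$, and $z_ir'_i=\tau b_i\rho(x)$. Adding the subgradient inequalities at $x$ and $z$ gives

$$0\le(s-r')^T(x-z)=-\tau\rho(x)\sum_{i=1}^n b_i\frac{(x_i-z_i)^2}{x_iz_i}.$$

Hence $x=z$, and so $x=y$. $\square$

## 5 Conclusions

For a continuous homogeneous risk measure that is differentiable in the open orthant, existence under positivity follows from one maximization over the simplex. Uniqueness under convexity, among portfolios of positive risk, follows from inequality (3). The growth estimates in the barrier proofs serve only to compensate for working on an open unbounded set, and they disappear when the barrier is replaced by a scale-invariant ratio. Under the hypotheses of [2], we have also seen that uniqueness can fail only when every RP portfolio has zero risk.
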